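# Stochastic Bandit Algorithms Suffice for Ergodic Discounted MDPs, and Decentralization Costs a Square Root of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kash, Reyzin and Yu reduce discounted reinforcement learning to bandits by giving each state its own learner, with rewards as the only shared observations. Their theorem needs ergodicity, fast mixing, and an adversarial bandit algorithm that changes slowly. We give a reduction that accepts *any* algorithm with regret $f\sqrt n$ on *stochastic* bandits. With a public coin it needs only ergodicity, and its regret is $\tilde O(H^3f\sqrt{T/\beta})$ plus a hitting-time term. Here $H=1/(1-\gamma)$ and $\beta$ is a lower bound on stationary probabilities. We also determine the minimax regret of this decentralized model. With $A$ actions, small $\beta$ and large $T$, it is $\tilde\Theta(H^2\sqrt{AT/\beta})$, a factor $\sqrt H$ above the centralized rate.

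## 1 Introduction

A Markov decision process (MDP) can be viewed as a collection of bandit problems, one per state, whose payoffs depend on one another. Kash, Reyzin and Yu (2024), henceforth KRY, showed that these problems can be handed to separate learners that exchange nothing but rewards. Suppose that there are $S$ states, all stationary probabilities are at least $\beta$, and the mixing time is $\tau$. Their reduction takes an adversarial bandit algorithm with regret $f\sqrt n$ whose action distribution moves by at most $c_T$ per step. It has $\sqrt T$ regret when $c_T$ is of order $1/\sqrt T$. They leave open whether stochastic bandit algorithms suffice, whether the assumptions can be relaxed, and how far the parameter dependence can be improved.

This raises two questions. *What does the reduction really need from the bandit algorithm and the MDP? And what is the best regret that independent learners can achieve?*

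The table summarizes our answers. It omits logarithms and writes $H=1/(1-\gamma)$. The hitting time $D$ is finite under ergodicity alone.

| Result | Local learner | Fast mixing | Expected regret |
|---|---|---|---|
| KRY, main theorem | slowly changing, adversarial | needed | $H^{3.5}Sf\sqrt T/\beta+\tau^2H^6S(S+A)c_TT/\beta^3$ |
| KRY, best case study | Exp3 | needed | $\tau^2H^3(S^2+HSA)\sqrt T/\beta^3$ |
| Theorem 1(a), public coin | any stochastic | not needed | $H^3f\sqrt{T/\beta}+H^2D$ |
| Theorem 1(b), private coins | any stochastic | needed | $H^{2.5}f\sqrt{(H+\tau+1/\beta)T/\beta}$ |
| Theorem 2, private coins | log-barrier | not needed | $H^2\sqrt{AT/\beta}+\mathrm{poly}(H,A,D)$ |
| Theorem 3, lower bound | arbitrary | holds even with it | $\Omega(H^2\sqrt{AT/\beta})$ |

Theorem 1 shows that neither slow change nor an adversarial guarantee is needed. When $\beta\asymp1/S$, the leading term of Theorem 1(a) scales as $\sqrt S$. Theorems 2 and 3 match in $H$, $A$, $\beta$ and $T$. We also show that ergodicity cannot be dropped by any decentralized algorithm without an exponential cost.

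## 2 Related Work

The closest work is KRY, whose information model and regret we adopt. Learning with one automaton per state goes back to Wheeler and Narendra (1986), who prove asymptotic guarantees. The reduction of Cheng et al. (2020) uses a generative model, and V-learning (Jin et al., 2022) passes value estimates between states.

Our black-box algorithm is a form of rollout policy iteration (Dimitrakakis and Lagoudakis, 2008) with safe improvement steps in the spirit of Kakade and Langford (2002). Its epochs grow by a factor $1+1/H$, as in Zhang et al. (2020). The new element is a probing scheme that produces exactly stochastic bandit problems from one trajectory, with no communication or mixing.

Our case study follows the per-state approach of Even-Dar et al. (2009). Wei et al. (2020) already place a log-barrier learner in each state. Their average-reward regret is $\tilde O(\sqrt{t_{\rm mix}^3\rho AT})$, where $\rho\le1/\beta$, so mixing enters the leading term. Levy et al. (2026) obtain the optimal dependence on $S$ in episodic MDPs with such learners and no ergodicity. However, they reweight each return by factors computed at later states, which our model forbids. They also give evidence, through a single-state lower bound, that learners fed only with returns lose a power of the horizon. Theorem 3 proves such a loss for every algorithm in the model of KRY.

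**Additional Related Works.** A centralized learner attains regret $\tilde O(H^{1.5}\sqrt{SAT})$ once $T\ge SA\,\mathrm{poly}(H)$ (Ji and Li, 2023). Our lower bound adapts an argument of Hadar et al. (2019), on estimating correlations with limited communication, to correlations that the parties control. Zhuo et al. (2026) prove exponential lower bounds when states are unobserved, and Proposition 4 is of the same kind.

## 3 Preliminaries

### 3.1 Discounted Infinite Horizon MDPs

The MDP has $S$ states, $A\ge2$ actions, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. It generates a single trajectory $(S_t,A_t,R_t)_{t\le T}$. For a stationary policy $\pi$, let $P^\pi$ be its transition matrix and $V^\pi,Q^\pi$ its value functions. We use the normalized quantities
$$v^\pi=V^\pi/H,\qquad q^\pi=Q^\pi/H,\qquad \alpha^\pi(s,a)=q^\pi(s,a)-v^\pi(s),\qquad d^\pi=v^*-v^\pi .$$
Write $\langle\pi,\alpha\rangle(s)=\sum_a\pi(a|s)\alpha(s,a)$. The performance difference lemma (Kakade and Langford, 2002) states
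$$v^{\pi'}-v^\pi=(I-\gamma P^{\pi'})^{-1}\langle\pi',\alpha^\pi\rangle.\tag{1}$$
For an optimal policy $\pi^*$ it becomes
$$d^\pi=\langle\pi^*,\alpha^\pi\rangle+\gamma P^{\pi^*}d^\pi.\tag{2}$$

Throughout, $\iota=\lceil10\ln(2T)\rceil$ and $L=\lceil H\iota\rceil$, so that $\gamma^L\le e^{-\iota}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 3.2 Decentralized Algorithms and Regret

A *decentralized algorithm* has one learner per state. Learner $s$ sees the round number, all past rewards, the rounds at which $s$ was visited, its own actions and its private coins. It never sees the identity of another visited state or another learner's action. A *public coin* is a random sequence, independent of the MDP, that all learners see as it is tossed.

Before round $t$, learner $s$ determines the distribution $\pi_t(\cdot|s)$ of the action it would take if $S_t=s$. The coins of round $t$ serve to sample from this distribution. As in KRY,
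$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V^*(S_t)-V^{\pi_t}(S_t)\big].$$

### 3.3 Assumptions

KRY make both of the following assumptions. Among our upper bounds, only Theorem 1(b) uses the second.

**Assumption 1.** Every stationary distribution of every $P^\pi$ gives each state mass at least $\beta>0$.

**Assumption 2.** For some $\tau\ge1$, all $\pi$ and all distributions $\nu,\nu'$, we have $\|(\nu-\nu')P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$.

Assumption 1 implies that $S\le1/\beta$ and that every $P^\pi$ is irreducible, though possibly periodic. Let $\mathsf T_s=\min\{t\ge1:S_t=s\}$ for a chain started at time $0$, and define
$$D=\max\Big\{1/\beta,\ \max_{\pi,x,s}\mathbb E^\pi_x\mathsf T_s\Big\}<\infty,$$
where $\pi$ ranges over deterministic stationary policies.

**Lemma 1.** *Under Assumption 1, let $m\ge4D\iota$. From any start and under any history-dependent strategy, a given state is visited at least $\lfloor\beta m/4\rfloor$ times in $m$ rounds with probability at least $1-2e^{-\iota}$. If Assumption 2 also holds, then $D\le2\tau/\beta$.*

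The proof is in Appendix A. In the upper bounds we assume $T\ge1/\beta$, since otherwise the regret is at most $HT\le H\sqrt{T/\beta}$.

### 3.4 Stochastic Bandit Algorithms

Our only requirement on the bandit algorithm BASE is the following, for some $f\ge1$. Given a horizon $n\le2T$ and arms with i.i.d. rewards in $[0,1]$ and means $\mu(a)$, its pulls $a_1,\dots,a_n$ satisfy
$$\mathbb E\sum_{j=1}^n\big[\max_a\mu(a)-\mu(a_j)\big]\le f\sqrt n .$$
Every adversarial algorithm with regret $f\sqrt n$ qualifies. So does UCB, with $f=\tilde O(\sqrt A)$, although it is neither adversarial nor slowly changing.

## 4 A Black-Box Algorithm

The learners mostly follow an *incumbent* policy. They consult BASE only in rare rounds called *probes*, whose mean spacing is $\Lambda$. There are two schedules.

- **(a)** A public coin makes each round a probe independently with probability $1/L$. Here $\Lambda=L$.
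- **(b)** Rounds $\Lambda,2\Lambda,\dots$ of each epoch are probes, with $\Lambda=L+\lceil1/\beta+\tau\ln(2/\beta)\rceil$.

Schedule (a) requires no knowledge of $S$, $\beta$, $\tau$ or $D$.

**Algorithm 1 (MAIN).** Start with any incumbent $\sigma_1$. Epoch $k$ has $m_k=\lceil(1+1/H)^{k-1}\rceil$ rounds. At round $t$, each LOCAL$_s$ has a pending request $g_t(\cdot|s)$, which is a distribution over actions.

1. If $t$ is not a probe, draw $A_t\sim\sigma_k(\cdot|S_t)$. If it is, draw $A_t\sim g_t(\cdot|S_t)$.
2. Suppose $t$ is a probe, and rounds $t+1,\dots,t+L-1$ lie in the same epoch and contain no probe. At the end of round $t+L-1$, learner $S_t$ tosses a private fair coin. On heads the probe is *accepted*, and the request is answered with
$$G_t=(1-\gamma)\sum_{j<L}\gamma^jR_{t+j}.$$
3. An unanswered request stays pending until it is answered or the epoch ends.

**Algorithm 2 (LOCAL$_s$, restarted in every epoch $k$).** Carry out stages $n=1,2,4,\dots$ as follows.

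1. Request $\sigma_k(\cdot|s)$ for $n$ samples, and let $\bar G_0$ be the average answer.
2. For $r=1,\dots,\iota$, run a fresh copy of BASE with horizon $n$, requesting the arms it pulls. Let $\bar G_r$ be its average answer and $\hat p_r$ the empirical distribution of its pulls.

When the epoch ends, take the last completed stage $n$ and a run $r\ge1$ with largest $\bar G_r$. If $\bar G_r>\bar G_0+2\sqrt{\iota/n}$, set $\sigma_{k+1}(\cdot|s)=\hat p_r$. Otherwise, or if no stage was completed, keep $\sigma_k(\cdot|s)$.

Under (a), the policy is $\pi_t=(1-1/L)\sigma_k+g_t/L$. Under (b), it is $g_t$ at probes and $\sigma_k$ elsewhere.

### 4.1 Monte Carlo Estimator

Whether a probe at round $t$ is accepted depends only on the clock and on later coins. Condition on the past, on $(S_t,A_t)=(s,a)$ and on acceptance. Then $G_t$ is distributed as the normalized $L$-step return of playing $a$ and following $\sigma_k$. Its mean lies in $[q^{\sigma_k}(s,a)-e^{-\iota},\,q^{\sigma_k}(s,a)]$. Moreover, every earlier accepted probe was answered before round $t$.

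Hence, given the history before epoch $k$, each LOCAL$_s$ faces an *exactly stochastic* bandit without delay. In the analysis we complete its unfinished stages with virtual samples from the same distributions.

## 5 Regret Analysis

We first turn local improvement into global progress. We then show that every learner receives enough samples, bound the cost of probing, and combine these facts.

### 5.1 Global to Local

**Lemma 2.** *If $\langle\sigma',\alpha^\sigma\rangle(s)\ge\max\{0,\max_a\alpha^\sigma(s,a)-\epsilon\}$ for all $s$, then $\|d^{\sigma'}\|_\infty\le\gamma\|d^\sigma\|_\infty+\epsilon$.*

*Proof.* Since $\langle\sigma',\alpha^\sigma\rangle\ge0$, (1) gives $v^{\sigma'}-v^\sigma\ge\langle\sigma',\alpha^\sigma\rangle\ge\langle\pi^*,\alpha^\sigma\rangle-\epsilon$. Subtract this from (2). ∎

**Lemma 3.** *With probability at least $1-C/T$, for all $s$ and $k$, if $n$ is the last stage that LOCAL$_s$ completes in epoch $k$, then*
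$$\langle\sigma_{k+1},\alpha^{\sigma_k}\rangle(s)\ge\max\big\{0,\ \max_a\alpha^{\sigma_k}(s,a)-7f\sqrt{\iota/n}\big\}.$$

*Proof.* Fix $s,k,n$, and put $q=q^{\sigma_k}(s,\cdot)$ and $\kappa=\sqrt{\iota/n}$. By the Azuma–Hoeffding inequality, each of the bounds
$$|\bar G_0-v^{\sigma_k}(s)|\le\kappa,\qquad|\bar G_r-\langle\hat p_r,q\rangle|\le\kappa$$
fails with probability at most $2e^{-\iota}$. By Markov's inequality, each run independently has $\langle\hat p_r,q\rangle\ge\max q-2f/\sqrt n-\kappa$ with probability at least $1/2$. So some run does, except with probability $2^{-\iota}$. Take a union bound over at most $T$ states, $T$ epochs and $\iota$ stages.

On the resulting event, a switch never lowers the value under $q$. The distribution retained has value at least $\max_{r\ge1}\bar G_r-3\kappa\ge\max q-2f/\sqrt n-5\kappa$. ∎

### 5.2 Rare Probes

Put $n_k=\beta m_k/(2000\,\iota\Lambda)$. Call epoch $k$ *long* if $n_k\ge1$ and, under schedule (a), also $m_k\ge8D\iota$. The next two lemmas use Assumption 1, together with Assumption 2 under schedule (b). They are proved in Appendix B.

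**Lemma 4.** *In a long epoch $k$, a given learner completes a stage $n\ge n_k$ with probability at least $1-4e^{-\iota}$.*

### 5.3 The Cost of Probing

The regret evaluates $\pi_t$ as if it were followed forever, whereas BASE may change arbitrarily after each answer. The private coin in MAIN closes this gap. With probability at least $1/2$ it keeps all requests fixed for $L$ rounds, and this replaces the slowly changing condition.

**Lemma 5.** *In a long epoch $k$,*
$$\mathbb E\sum_{t\in\text{epoch }k}\big(v^{\sigma_k}(S_t)-v^{\pi_t}(S_t)\big)_+\le CHf\,m_k/\sqrt{n_k}.$$

### 5.4 Main Theorem

**Theorem 1.** *Let BASE be any algorithm as in Section 3.4.*

*(a) Under Assumption 1, MAIN with schedule (a) satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le C\iota^2\Big(H^3f\sqrt{T/\beta}+H^2D\Big).$$

*(b) Under Assumptions 1 and 2, MAIN with schedule (b) uses only private coins and satisfies*
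$$\mathbb E\,\mathrm{Regret}(T)\le C\iota^{1.5}H^{2.5}f\sqrt{\Lambda T/\beta},\qquad\Lambda=\tilde O(H+\tau+1/\beta).$$

*Proof.* Run the last epoch to completion. There are $K\le CH\iota$ epochs, of total length at most $3T$. Let $D'=D$ under (a) and $D'=0$ under (b).

1. *Short epochs.* Let $k_0$ be the first long epoch. Every $k\le k_0$ has $m_k\le m_*:=C\iota(\Lambda/\beta+D')$.

2. *Incumbents.* By Lemmas 2–4, with probability at least $1-C/T$, for all $k_0\le k\le K$,
$$\|d^{\sigma_k}\|_\infty\le\gamma^{k-k_0}+\sum_{j=k_0}^{k-1}\gamma^{k-1-j}\,7f\sqrt{\iota/n_j}\le\gamma^{k-k_0}+CHf\sqrt{\iota/n_k}.$$
The last step uses $\gamma\sqrt{1+1/H}\le1-1/(2H)$. Also $m_k\gamma^{k-k_0}\le2m_*$, since $\gamma(1+1/H)\le1$.

3. *Probes.* Add Lemma 5 and multiply by $H$ to undo the normalization:
$$\mathbb E\,\mathrm{Regret}(T)\le CHKm_*+CH^2f\sqrt\iota\sum_km_k/\sqrt{n_k}.$$

4. *Summation.* Since $\sum_k\sqrt{m_k}\le\sqrt{3KT}$, this is at most
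$$C\iota^2H^2(\Lambda/\beta+D')+C\iota^{1.5}H^{2.5}f\sqrt{\Lambda T/\beta}.$$

The regret never exceeds $HT$, and $\min\{HT,\iota^2H^2\Lambda/\beta\}\le\iota H^{1.5}\sqrt{\Lambda T/\beta}$. So the term in $\Lambda/\beta$ is absorbed. Under (a), substitute $\Lambda\le2H\iota$. ∎

## 6 Case Study: The Log-Barrier

MAIN discards most rounds and forgets its samples after each epoch. A specific learner, mirror descent with the log-barrier (Foster et al., 2016), avoids both losses and saves a factor $H$.

**Algorithm 3.** Given $\beta$ and an integer $m\ge4(D+H)\iota$, put
$$b=\lfloor\beta m/4\rfloor,\qquad K=\lceil T/(2m)\rceil,\qquad n=bK,\qquad\eta=\sqrt{A/n}.$$
Epoch $k$ lasts $2m$ rounds and plays a fixed policy $\sigma_k$, with $\sigma_1$ uniform. Learner $s$ selects its first $b$ visits in the first half of the epoch, or all of them if there are fewer. It then sets
$$\hat q_k(a)=\sum_{t\text{ selected}}\frac{G_t\mathbf 1\{A_t=a\}}{\sigma_k(a|s)},\qquad\frac1{\sigma_{k+1}(a|s)}=\frac1{\sigma_k(a|s)}-\eta\big(\hat q_k(a)-\lambda_k\big).$$
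Here $\lambda_k$ is the unique number that makes $\sigma_{k+1}(\cdot|s)$ a distribution.

### 6.1 Controlling Every Iterate

A bound on $\sum_kd^{\sigma_k}(s)$ for each $s$ is not enough for the optimal rate, because the trajectory may sit at $s$ exactly when $d^{\sigma_k}(s)$ is large. We therefore bound every iterate. Write $\alpha_k=\alpha^{\sigma_k}$, $d_k=d^{\sigma_k}$ and $w^\pm_j=2\pm j/K\in[1,3]$.

**Lemma 6.** *Suppose that for some $E\ge0$, all $s,a$ and all $k<K$,*
$$\sum_{j\le K}w_j^-\alpha_j(s,a)\le E+\frac1{2H}\sum_{j\le K}w_j^-d_j(s),\qquad\sum_{j\le k}w_j^+\langle\sigma_{k+1},\alpha_j\rangle(s)\ge-E.\tag{3}$$
*Then $\|d_{k+1}\|_\infty\le7HE/k$ for $1\le k<K$.*

*Proof.* Let $U=\sum_jw_j^-d_j$. By (2) and the first condition, $\|U\|_\infty\le E+(\gamma+\frac1{2H})\|U\|_\infty$, so $\|U\|_\infty\le2HE$. Apply $(I-\gamma P^{\sigma_{k+1}})^{-1}$ to the second condition. By (1), this gives $\sum_{j\le k}w_j^+(d_j-d_{k+1})\ge-HE$. As all $d_j$ are nonnegative, $k\,d_{k+1}\le3U+HE$. ∎

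The slack $1/(2H)$ plays a role similar to the dilation of Luo et al. (2021).

### 6.2 The Log-Barrier as LOCAL

**Lemma 7.** *Under Assumption 1, suppose $T\ge\max\{A/\beta,2m\}$ and $\eta b\le1/(24H)$. With probability at least $1-C/T$, Algorithm 3 satisfies (3) with*
$$E=C\big(\iota\sqrt{An}+A^2b^2\iota^2\big)/b.$$

The proof, in Appendix C, rests on two facts. First, overlapping returns increase the variance of the advantage estimate by only a constant factor. Second, the sloped weights create terms that cancel the importance-weighting noise, once in each direction. Lee et al. (2020) obtain a one-sided cancellation of this kind with increasing learning rates.

**Theorem 2.** *Under Assumption 1, Algorithm 3 satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le\mathbb E\sum_{t\le T}\|V^*-V^{\pi_t}\|_\infty\le C\iota^2H^2\sqrt{AT/\beta}+C\iota^3H^2A(A+H)\beta m^2.$$

*Proof.* Note that $\beta m\ge4$. If $T<\max\{A/\beta,2m\}$, the bound $HT$ suffices. Otherwise $\beta m/8\le b\le\beta m/4$ and $\beta T/16\le n\le\beta T/4$. If $\eta b>1/(24H)$, then $n<576AH^2b^2$, so $HT\le CH^3A\beta m^2$. In the remaining case, Lemmas 6 and 7 bound the expectation by $2mH(1+7HE\iota)+CH$, and $m/b\le8/\beta$. ∎

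If $D$ is unknown, the choice $m=\lceil T^{1/5}\rceil$ gives the same leading term for all large $T$.

## 7 Lower Bounds

### 7.1 A Hard Instance

Let $H\ge4$, $\beta\le1/(36H^3)$ and $T\ge H^4A^3/\beta^3$. With a small absolute constant $c_0$, set
$$h=\frac1H,\quad N=\lceil H\rceil,\quad M=\Big\lfloor\frac1{18H\beta}\Big\rfloor,\quad K=\Big\lfloor\frac{4T}H\Big\rfloor,\quad\epsilon=c_0\sqrt{\frac{MA}K}.$$
Then $K\ge H^6M^3A^3$, and
$$M\ge H^2,\qquad\frac{c_0}{12}\sqrt{\frac A{\beta T}}\le\epsilon\le\frac{c_0}{H^3MA}.\tag{4}$$

The states are the pairs $(i,x)\in[N]\times[M]$, arranged in $N$ layers, together with $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere. Each $(i,x)$ has a special action $\theta_{i,x}$. The first state is uniform on layer 1.

At every step, with probability $h$ the process *restarts* uniformly on layer 1, which begins a new *episode*. Otherwise it moves as follows.

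- The states $\top$ and $\bot$ stay where they are.
- At $(i,x)$, action $a$ *fails* with probability $h-\epsilon\mathbf 1\{a=\theta_{i,x}\}$, and failure leads to $\bot$.
- Without failure, the next state is uniform on layer $i+1$. For $i=N$, a fair coin chooses $\top$ or $\bot$.

**Lemma 8.** *This MDP satisfies Assumption 1, and Assumption 2 with $\tau=H$. For all $s$ and $\pi$,*
$$V^*(s)-V^\pi(s)\ge\frac{cH\epsilon}M\sum_{i,x}\big(1-\pi(\theta_{i,x}|i,x)\big).$$

The proofs for this section are completed in Appendix D.

### 7.2 Signaling Through Rewards

A central observer sees each failure and gains information of order $H\epsilon^2$ per pull. A learner that sees only the eventual reward gains order $\epsilon^2$. The difficulty is that learners in later layers do observe whether they are reached, and could signal this backwards by influencing the rewards. To rule this out, we reduce to two parties: one layer, and everything after it.

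**Lemma 9.** *Fix a layer $i$ and write $\theta_x=\theta_{i,x}$. Condition on the special actions of the other layers, all coins of the algorithm, the restart times, and the random draws of earlier layers. Everything that layer $i$ sees in the first $K$ episodes is then a function of $(x_k,Y_k)_{k\le K}$, where, given the past,*
$$x_k\sim\mathrm{Unif}[M],\qquad Z_k\sim\mathrm{Ber}\big(h-\epsilon u_k(x_k)\big),\qquad Y_k\sim\mathrm{Ber}\big((1-Z_k)p_k\big).$$
*Here $u_k(x)=\mathbf 1\{a_k(x)=\theta_x\}$, and the actions $a_k(\cdot)$ are functions of $(x_{<k},Y_{<k})$. The number $p_k\in[p,p+H\epsilon]$ is a function of $(Z_{<k},Y_{<k})$, where $p=\gamma^{N-i}/2\in[0.1,0.5]$. The functions giving the observations, $a_k$ and $p_k$ do not depend on $(\theta_x)_x$.*

Put $o_k=\frac1M\sum_xu_k(x)$, $\phi_k=u_k-o_k$, and
$$\zeta_k(z)=\frac{1-z}{1-h+\epsilon o_k}-\frac z{h-\epsilon o_k}.$$
By Bayes' rule, step $k$ can equivalently be generated in the following order, with an auxiliary bit $W_k$:
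$$W_k\sim\mathrm{Ber}\Big(\frac{1-H\epsilon o_k}2\Big),\quad Z_k\sim\mathrm{Ber}(2hW_k),\quad Y_k\sim\mathrm{Ber}\big((1-Z_k)p_k\big),\quad\Pr(x_k=x)=\frac{1+\epsilon\phi_k(x)\zeta_k(Z_k)}M.\tag{5}$$

We compare three laws.

- $\mathbb P$ is the law (5).
- $\mathbb P_0$ is the i.i.d. law obtained with $\epsilon=0$ and $p_k=p$. Put $\bar Z_k=\mathbb P_0(Z_k=1\mid W_k,Y_k)$.
- $\tilde{\mathbb P}$ is the law (5) with $\zeta_k(\bar Z_k)$ in place of $\zeta_k(Z_k)$.

Write $\mathbf x=(x_k)_{k\le K}$, $\mathbf Z=(Z_k)_{k\le K}$ and $\Pi=(W_k,Y_k)_{k\le K}$. The next lemma says that layer $i$ cannot tell $\mathbb P$ from $\tilde{\mathbb P}$. The one after says that it learns slowly under $\tilde{\mathbb P}$.

**Lemma 10.** $\mathrm{KL}(\mathbb P_{\mathbf x,\Pi}\,\|\,\tilde{\mathbb P}_{\mathbf x,\Pi})\le CH^3\epsilon^3K$.

**Lemma 11.** *Fix $x$ and all $\theta_{x'}$ with $x'\ne x$. Let $\tilde{\mathbb P}_a$ be the law $\tilde{\mathbb P}$ with $\theta_x=a$. Every distribution $\hat\pi$ over actions computed from $(\mathbf x,\Pi)$ satisfies*
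$$\frac1A\sum_a\tilde{\mathbb E}_a\hat\pi(a)\le\frac1A+C\sqrt{\frac{\epsilon^2K}{MA}}.$$

### 7.3 The Minimax Regret

**Theorem 3.** *Let $A\ge2$, $H\ge4$, $\beta\le1/(36H^3)$ and $T\ge H^4A^3/\beta^3$. For every decentralized algorithm, even with a public coin, some MDP satisfying Assumptions 1 and 2 with $\tau=H$ has*
$$\mathbb E\,\mathrm{Regret}(T)\ge cH^2\sqrt{AT/\beta}.$$

*Proof.* Draw the special actions independently and uniformly. The expected number of episodes begun by round $T$ is at most $2T/H$. So with probability at least $1/2$ there are at most $K$, and this event depends only on the restart times.

On this event, and under the conditioning of Lemma 9, $\pi_t(\cdot|i,x)$ is a function of $(\mathbf x,\Pi)$ for every $t\le T$. By (4), $H^3\epsilon^3K\le c_0^3$. Lemmas 10 and 11 and Pinsker's inequality bound the conditional mean of $\pi_t(\theta_{i,x}|i,x)$ by $1/2+Cc_0$, which is at most $3/4$ for small $c_0$. Lemma 8 now gives expected regret at least $cTH\epsilon N$. Apply (4) and choose the worst $\theta$. ∎

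**Corollary.** *Let $\tau\ge H\ge4$, $\beta\le1/(36H^3)$ and $T\ge\mathrm{poly}(A,\tau,1/\beta)$. The minimax expected regret of decentralized algorithms over MDPs satisfying Assumptions 1 and 2 is $\tilde\Theta(H^2\sqrt{AT/\beta})$.*

This follows from Theorem 3 and from Theorem 2 with $m=\lceil4(2\tau/\beta+H)\iota\rceil$. Since $S\le1/\beta$, the centralized bound of Ji and Li (2023) is $\tilde O(H^{1.5}\sqrt{AT/\beta})$ on the same class.

KRY give an instance on which their reduction fails without their assumptions. The next result shows that no choice of local exploration can repair this.

**Proposition 4.** *Let $H\ge4$, let $N\le H$ be a positive integer, and let $T\le A^N/4$. For every decentralized algorithm, some MDP with $N+2$ states satisfying Assumption 2 with $\tau=H$ has $\mathbb E\,\mathrm{Regret}(T)\ge cHT$.*

## 8 Conclusion

Independent per-state learners need neither adversarial guarantees nor slow change. Fast mixing is not needed for the optimal leading term, while some coverage condition is needed for a polynomial bound.

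Several limitations remain. With $f=\tilde O(\sqrt A)$, the leading term of Theorem 1(a) is optimal in $A$, $\beta$ and $T$, but it is a factor $H$ above the minimax rate. We attain that rate only with a specific learner. Theorem 1(a) uses a public coin, while our private-coin algorithms take $\beta$ as input, and Theorem 1(b) also takes $\tau$. The algorithm of KRY needs none of these. Finally, we do not know whether the additive dependence on $D$ is necessary, or what the exact power of $H$ is when $\beta\gg H^{-3}$.

## Appendix A. Proof of Lemma 1 (Visits)

We use a standard fact (Bertsekas and Tsitsiklis, 1991). If every deterministic stationary policy reaches $s$ almost surely, then one of them maximizes $\mathbb E\,\mathsf T_s$ over all strategies. So every strategy has $\mathbb E\,\mathsf T_s\le D$. By Kac's formula, it has $\mathbb E\,\mathsf T_s\le1/\beta$ when started at $s$.

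Let $\lambda=1/(2D)$ and $U=\min\{\mathsf T_s,\ell\}$ for an integer $\ell$. Let $F$ be the supremum of $\mathbb Ee^{\lambda U}$ over starts and strategies. We have
$$e^{\lambda U}-1\le\lambda\sum_{t<U}e^{\lambda(U-t)}.$$
Conditioning each summand on the history at time $t$ gives $\mathbb Ee^{\lambda U}\le1+\lambda F\,\mathbb E\,\mathsf T_s$, so $F\le2$. Letting $\ell\to\infty$, we get $\mathbb Ee^{\lambda\mathsf T_s}\le2$ from any start, and $\mathbb Ee^{\lambda\mathsf T_s}\le e^{2\lambda/\beta}$ from $s$.

The time $U'$ of visit number $\lfloor\beta m/4\rfloor$ therefore satisfies $\mathbb Ee^{\lambda U'}\le2e^{\lambda m/2}$. Hence $\Pr(U'\ge m)\le2e^{-m/(4D)}\le2e^{-\iota}$.

Under Assumption 2, consider a policy with matrix $P$ and stationary distribution $\mu$. For $x\ne s$, the fundamental matrix formula gives
$$\mathbb E_x\mathsf T_s=\frac1{\mu(s)}\sum_{t\ge0}\big(P^t(s,s)-P^t(x,s)\big)\le\frac1\beta\sum_{t\ge0}e^{-t/\tau}\le\frac{2\tau}\beta.\qquad∎$$

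## Appendix B. Proofs of Lemmas 4 and 5 (Probes)

Number the rounds of the epoch $1,\dots,m_k$. We record one fact for each schedule.

**(Fa)** Given the history through $S_t$, a round $t\le m_k-L$ is an accepted probe with probability
$$p_*=\frac1{2L}\Big(1-\frac1L\Big)^{L-1}\ge\frac1{6L}.$$

**(Fb)** Consider a probe whose $L$-round window lies in the epoch. Condition on the history at the end of the previous probe's window, or at the start of the epoch for the first probe. Then the probe occurs at a given state and is accepted with probability at least $\beta/4$. Indeed, at least $\tau\ln(2/\beta)$ steps of $\sigma_k$ intervene, so by Assumption 2 the state has probability at least $\beta/2$.

**Proof of Lemma 4.** It suffices that $s$ has $8\iota n_k$ accepted probes. Under (b), at least $m_k/(2\Lambda)$ probes satisfy (Fb). The count then dominates a binomial variable of mean at least $250\iota n_k$, and a Chernoff bound applies.

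Under (a), Lemma 1 gives at least $\beta m_k/8$ visits to $s$ in the first $m_k-L$ rounds, except with probability $2e^{-\iota}$. Cut these rounds into blocks of length $L$. Let $I_j$ count the accepted probes at $s$ that start in block $j$. Let $J_j$ be $p_*$ times the number of visits to $s$ in that block.

Accepted probes are at least $L$ rounds apart, so $I_j,J_j\in[0,1]$. By (Fa), they have the same mean $\mu_j$ given the history at the start of block $j$. Conditionally on that history,
$$\mathbb Ee^{J_j/6-I_j/2}\le\tfrac12\big(\mathbb Ee^{J_j/3}+\mathbb Ee^{-I_j}\big)\le1+\tfrac{\mu_j}2\big(e^{1/3}+e^{-1}-2\big)\le1.$$
Both variables are known when block $j+2$ starts. Apply Markov's inequality to the even and odd blocks separately. Except with a further probability $2e^{-\iota}$,
$$\sum_jI_j\ge\frac13\sum_jJ_j-4\iota\ge\frac{\beta m_k}{144L}-4\iota\ge8\iota n_k.\qquad∎$$

**Proof of Lemma 5.** Let
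$$\ell_t=\big(-\langle g_t,\alpha^{\sigma_k}\rangle\big)_+,\qquad\Gamma=\mathbb E\sum_{t\text{ accepted}}\ell_t(S_t).$$
Requests for the incumbent have $\ell_t(s)=0$. A request for an arm has $\ell_t(s)$ at most its gap under $q^{\sigma_k}(s,\cdot)$. So each stage $n$ that is started contributes at most $\iota(f\sqrt n+ne^{-\iota})\le2\iota f\sqrt n$ in conditional expectation.

If $s$ has $N_s$ accepted probes, it starts only stages $n\le1+N_s/\iota$. Also $\sum_sN_s\le m_k/\Lambda$. By Cauchy–Schwarz and $S\le1/\beta$,
$$\Gamma\le C\iota f\sqrt{S\big(S+m_k/(\iota\Lambda)\big)}\le C\iota f\sqrt{n_k}/\beta.$$
It therefore suffices to bound the sum in the lemma by $CH\Lambda\Gamma+CL$.

*Schedule (b).* Only probes contribute, and by (1) each contributes at most $H\sum_s\ell_t(s)$. The function $\ell_t$ is known at the time of conditioning in (Fb). So the expected total is at most $4H\Gamma/\beta+1$, where the $1$ covers a last probe whose window does not fit. Finally, $1/\beta\le\Lambda$.

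*Schedule (a).* Let $(S'_j)$ be the chain of the fixed policy $\pi_t$ started at $S_t$. By (1),
$$v^{\sigma_k}(S_t)-v^{\pi_t}(S_t)\le\frac1L\,\mathbb E\sum_{j<L}\ell_t(S_j')+e^{-\iota}.$$
Take $t\le m_k-2L$. At most one acceptance coin is tossed in rounds $t,\dots,t+L-1$. Sample the next such coin in advance. If it shows tails, no request changes in these rounds, and the real trajectory has the law of $(S_j')_{j<L}$. Since $\ell\ge0$, conditionally on the history through $S_t$,
$$\mathbb E\sum_{j<L}\ell_t(S'_j)\le2\,\mathbb E\sum_{j<L}\ell_{t+j}(S_{t+j}).$$
Sum over $t$ and use (Fa). The total is at most
$$2\,\mathbb E\sum_{t\le m_k-L}\ell_t(S_t)+2L+1\le12L\Gamma+2L+1.\qquad∎$$

## Appendix C. Proof of Lemma 7 (Log-Barrier)

### C.1 Overlapping Returns

**Lemma 12.** *Run a stationary policy $\sigma$ forever. Select the first $b$ visits to $s$, and let $G_t^\infty$ be the untruncated normalized return. Then*
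$$\xi(a)=\sum_{t\text{ selected}}G^\infty_t\big(\mathbf 1\{A_t=a\}-\sigma(a|s)\big)-b\,\sigma(a|s)\alpha^\sigma(s,a)$$
*satisfies $\mathbb E\xi(a)=0$, $\mathbb E\xi(a)^2\le36b\,\sigma(a|s)$, $|\xi(a)|\le2b$ and $\|\xi\|_1\le3b$.*

*Proof.* The last two bounds are immediate. Start time at $0$, let $\mathbb E_t$ condition on the history through $S_t$, and write $v_t=v^\sigma(S_t)$. Define
$$\psi_t=\mathbf 1\{t\text{ selected}\}\big(\mathbf 1\{A_t=a\}-\sigma(a|s)\big),\qquad\delta_t=(1-\gamma)R_t+\gamma v_{t+1}-v_t,\qquad e_t=\sum_{j<t}\gamma^{t-j}\psi_j.$$
Then $\mathbb E_t\psi_t=\mathbb E_t\delta_t=0$, and $\Psi:=\mathbb E\sum_t\psi_t^2\le b\,\sigma(a|s)$. All series below converge boundedly, since $\sum_t|e_t|\le bH$.

We have $G_t^\infty=v_t+\sum_{j\ge0}\gamma^j\delta_{t+j}$. At selected times, $\mathbb E_t[\psi_t(v_t+\delta_t)]=\sigma(a|s)\alpha^\sigma(s,a)$. Hence
$$\xi(a)=\sum_t\Big(\psi_t(v_t+\delta_t)-\mathbb E_t[\psi_t(v_t+\delta_t)]\Big)+\sum_te_t\delta_t.$$
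Both are sums of martingale differences. The first has second moment at most $\Psi$, because $v_t+\delta_t\in[0,1]$. The second has second moment $J=\mathbb E\sum_te_t^2\delta_t^2$. It remains to show that $J\le25\Psi$.

Let $y_t=1-v_t^2\in[0,1]$. By convexity, $(v_t+\delta_t)^2\le1-\gamma+\gamma v_{t+1}^2$, so $\mathbb E_t\delta_t^2\le y_t-\gamma\mathbb E_ty_{t+1}$. Using $e_0=0$, $e_{t+1}=\gamma(e_t+\psi_t)$ and $\mathbb E[e_t\psi_ty_t]=0$, we get
$$J\le\mathbb E\sum_t(e_{t+1}^2-\gamma e_t^2)y_{t+1}\le\Psi+2\gamma^2\,\mathbb E\sum_te_t\psi_t(y_{t+1}-y_t).$$
Now $\gamma|y_{t+1}-y_t|\le2\gamma|v_{t+1}-v_t|\le2(|\delta_t|+1-\gamma)$. Young's convolution inequality gives $(1-\gamma)^2\sum_te_t^2\le\sum_t\psi_t^2$. By Cauchy–Schwarz, $J\le5\Psi+4\sqrt{\Psi J}$, so $J\le25\Psi$. ∎

### C.2 The Two Local Conditions

Fix $s$ and drop it from the notation. Put
$$X_k(a)=1/\sigma_k(a),\qquad\hat\alpha_k=\hat q_k-\langle\sigma_k,\hat q_k\rangle,\qquad\mathcal E=\iota\sqrt{An}+A^2b^2\iota^2.$$

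**Step 1: the update.** Let
$$z_k(a)=\frac{X_{k+1}(a)}{X_k(a)}-1=\eta\sigma_k(a)\big(\lambda_k-\hat q_k(a)\big).$$
Normalization forces $\lambda_k\ge0$. Also $\langle\sigma_k,\hat q_k\rangle\le b$, so $z_k\ge-\eta b\ge-1/2$. Summing $\sigma_k-\sigma_{k+1}=\eta\sigma_k\sigma_{k+1}(\lambda_k-\hat q_k)$ over actions gives $\lambda_k\langle\sigma_k,\sigma_{k+1}\rangle\le b$. As $\sigma_k\ge\sigma_{k+1}/2$, it follows that $\lambda_k\le2Ab$. Thus
$$X_{k+1}(a)\le X_k(a)+2\eta bA,\qquad X_k(a)\le A(1+K)\le2T^2.\tag{6}$$

Let $\Phi_k=\sum_a\ln X_k(a)\in[0,A\iota]$ and $B_k=\sum_a\big(z_k(a)-\ln(1+z_k(a))\big)\ge0$. Since $\sum_az_k(a)=\eta(\lambda_k-\langle\sigma_k,\hat q_k\rangle)$,
$$\eta\hat\alpha_k(a)=X_k(a)-X_{k+1}(a)+\Phi_{k+1}-\Phi_k+B_k.\tag{7}$$
Normalization also gives $\sum_a\sigma_kz_k/(1+z_k)=0$. Therefore
$$\sum_a\frac{z_k^2}{1+z_k}=-\eta\sum_a\frac{z_k}{1+z_k}\,\sigma_k\hat\alpha_k.$$
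By $\ln(1+z)\ge z/(1+z)$ and Cauchy–Schwarz,
$$B_k\le\sum_a\frac{z_k^2}{1+z_k}\le2\eta^2\sum_a\sigma_k(a)^2\hat\alpha_k(a)^2.\tag{8}$$

**Step 2: the estimates.** Extend each epoch by a virtual infinite continuation under $\sigma_k$, and let $\xi_k$ be the vector of Lemma 12. These are martingale differences across epochs. By Lemma 1, with high probability every epoch has $b$ selected visits. On that event,
$$\hat\alpha_k(a)=b\alpha_k(a)+X_k(a)\big(\xi_k(a)+\rho_k(a)\big),\qquad\|\rho_k\|_1\le2be^{-\iota},\tag{9}$$
where $\rho_k$ is the truncation error.

Since $\alpha_k(a)\le d_k$ and $\langle\sigma_k,\alpha_k\rangle=0$, we have $\sum_a\sigma_k^2\alpha_k^2\le\sum_a\sigma_k|\alpha_k|\le2d_k$. So (8) gives
$$B_k\le6\eta^2\big(2b^2d_k+\|\xi_k\|_2^2+1\big).$$
Each $\|\xi_k\|_2^2$ is at most $9b^2$ and has conditional mean at most $36b$. By the multiplicative Chernoff bound, $\sum_k\|\xi_k\|_2^2\le72n+9b^2\iota$ except with probability $e^{-\iota}$. Therefore
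$$\frac1\eta\sum_jw_j^-B_j\le12\eta b^2\sum_jw_j^-d_j+C\mathcal E.\tag{10}$$

**Step 3: the noise.** We use Freedman's inequality in the following form. If $(N_j)$ are martingale differences with $\lambda|N_j|\le1$, then with probability at least $1-2e^{-\iota}$, for all $k$,
$$\Big|\sum_{j\le k}N_j\Big|\le\lambda\sum_{j\le k}\mathbb E_{j-1}N_j^2+\iota/\lambda.$$

Fix $a$ and $w\in\{w^+,w^-\}$, and write $X_j=X_j(a)$. For each power of two $u\le4T^2$, take
$$N_j=w_jX_j\xi_j(a)\mathbf 1\{X_j\le u\},\qquad\lambda=\min\Big\{\frac1{648\eta n},\frac1{6bu}\Big\}.$$
Lemma 12 gives $|N_j|\le6bu$ and $\mathbb E_{j-1}N_j^2\le324bX_j$. With $\bar X=\max_{j\le k}X_j$, the choice $u\in[\bar X,2\bar X)$ yields
$$\Big|\sum_{j\le k}w_jX_j\xi_j(a)\Big|\le\frac1{2\eta K}\sum_{j\le k}X_j+648\eta n\iota+12b\iota\bar X.$$

If $\bar X<2A$, the last term is at most $C\mathcal E$. Otherwise, $X_1=A$ and (6) show that at least $\bar X/(4\eta bA)$ indices $j\le k$ have $X_j\ge\bar X/2$. Since $\eta^2bK=A$,
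$$12b\iota\bar X\le\frac{\bar X^2}{16A^2}+576A^2b^2\iota^2\le\frac1{2\eta K}\sum_{j\le k}X_j+C\mathcal E.$$
By (6), the terms $\rho_j$ contribute at most $1$ in total. So for all $k\le K$,
$$\Big|\sum_{j\le k}w_jX_j\big(\xi_j(a)+\rho_j(a)\big)\Big|\le\frac1{\eta K}\sum_{j\le k}X_j+C\mathcal E.\tag{11}$$
A union bound over all the events used, for all states and actions, costs at most $C/T$.

**Step 4: cancellation.** Summation by parts gives
$$\sum_{j\le k}w_j^\pm(X_j-X_{j+1})=2A\pm\frac1K\sum_{j\le k}X_j-w_k^\pm X_{k+1},\qquad\Big|\sum_{j\le k}w_j^\pm(\Phi_{j+1}-\Phi_j)\Big|\le6A\iota.$$
Combine these with (7), (9) and (11). For $w^-$ and $k=K$, the sums of $X_j$ cancel in the upper bound, and (10) gives
$$b\sum_jw_j^-\alpha_j(a)\le C\mathcal E+12\eta b^2\sum_jw_j^-d_j.$$
This is the first condition of (3), because $12\eta b\le1/(2H)$.

For $w^+$, the sums of $X_j$ cancel in the lower bound. Since $B_j\ge0$,
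$$b\sum_{j\le k}w_j^+\alpha_j(a)\ge-C\mathcal E-3X_{k+1}(a)/\eta.$$
Average over $a\sim\sigma_{k+1}$. As $\langle\sigma_{k+1},X_{k+1}\rangle/\eta=A/\eta=\sqrt{An}$, the second condition follows. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Lemma 8.** Restarts make every $P^\pi$ contract by the factor $\gamma\le e^{-1/H}$. The stationary mass of a state is $h$ times its expected number of visits per episode. This is at least $h\gamma^{2N}/M\ge\beta$, because $\gamma^{2N}\ge(3/4)^{10}>1/18$.

Restart times do not depend on actions. So $V^*(s)-V^*(\bot)$ is the best expected discounted reward from $s$ before the next restart. Averaged over the successor of a step that does not fail, it is at least $\frac12\gamma^{3N}/(1-\gamma^2)\ge cH$. Hence $V^*(i,x)-Q^*((i,x),a)\ge cH\epsilon$ for every $a\ne\theta_{i,x}$.

The expected discount at the next restart is $\gamma/(1+\gamma)\ge3/7$. So from any state and under any policy, the expected discounted number of visits to $(i,x)$ is at least $\frac37\gamma^{3N}/M\ge c/M$. The claim follows from (1), applied with $\pi^*$ as the reference policy. ∎

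**Proof of Lemma 9.** Continue the algorithm arbitrarily after round $T$. With the coins and restart times fixed, each learner $(j,x)$ has an *intended action* for episode $k$. This is the action it would take if reached in the $j$th round of the episode, after $j-1$ zero rewards. It is a function of what the learner saw in earlier episodes.

We generate an episode as follows. For every layer, whether or not it is reached, draw a uniform index and an independent uniform variable. The latter decides whether the intended action at that index fails. Also draw the final coin. The trajectory is then read off from these draws and the length of the episode.

Let $x_k$ and $Z_k$ be the index and failure bit of layer $i$, and $a_k(\cdot)$ its intended actions. Let $Y_k$ indicate that no layer $j\ge i$ fails and that the coin chooses $\top$. By induction on $k$, under the stated conditioning:

- the rewards through episode $k$, and all observations in earlier layers, are functions of $Y_{\le k}$;
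- the observations in layer $i$ are functions of $(x_{\le k},Y_{\le k})$;
- the observations in later layers are functions of $(Z_{\le k},Y_{\le k})$ and the draws of those layers.

Given the entire past, the later layers and the coin succeed with probability between $p$ and $(\gamma+\epsilon)^{N-i}/2\le p+H\epsilon$, independently of $(x_k,Z_k)$.

The joint probability of the history is a product of two factors. One comes from layer $i$ and does not involve the later draws. The other comes from the later layers and involves neither $\mathbf x$ nor $(\theta_x)_x$. So the conditional law of the past later draws, given $(x_{\le k},Z_{\le k},Y_{<k})$, depends only on $(Z_{<k},Y_{<k})$. Averaging the success probability under this law defines $p_k$. ∎

**Proof of Lemma 10.** By (4), we may assume $H\epsilon\le1/16$. The number $\bar Z_k$ vanishes unless $(W_k,Y_k)=(1,0)$, and then it equals
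$$\frac{2h}{2h+(1-2h)(1-p)}\le4h.$$
So $\bar\zeta_k:=\zeta_k(\bar Z_k)$ satisfies $|\bar\zeta_k|\le8$. Let $\kappa_k$ be the slope of the affine function $\zeta_k$, so that $|\kappa_k|\le3H$. Then
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\prod_k(1+r_k),\qquad r_k=\epsilon\kappa_k\,\chi_k(x_k)\,(Z_k-\bar Z_k),\qquad\chi_k=\frac{\phi_k}{1+\epsilon\phi_k\bar\zeta_k}.$$

Under $\tilde{\mathbb P}$, the probability of an outcome is a function of $(\mathbf x,\Pi)$ times a function of $(\mathbf Z,\Pi)$. Thus $\mathbf x$ and $\mathbf Z$ are independent given $\Pi$ under $\tilde{\mathbb P}$.

From here on, expectations and mutual informations are under $\mathbb P$. Put $\mathcal C_k=(\Pi,x_{<k},Z_{<k})$. The chain rule gives
$$\begin{aligned}\sum_k\mathbb E\ln(1+r_k)-\mathrm{KL}(\mathbb P_{\mathbf x,\Pi}\|\tilde{\mathbb P}_{\mathbf x,\Pi})&=\mathbb E\,\mathrm{KL}(\mathbb P_{\mathbf Z|\mathbf x,\Pi}\|\tilde{\mathbb P}_{\mathbf Z|\Pi})\\&\ge I(\mathbf x;\mathbf Z\mid\Pi)\ \ge\ \sum_kI(x_k;Z_k\mid\mathcal C_k).\end{aligned}$$

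The quantities $\kappa_k$, $\chi_k(\cdot)$ and $\bar Z_k$ are determined by $\mathcal C_k$. Apply the Donsker–Varadhan inequality to the conditional law of $(x_k,Z_k)$ and the product of its marginals, with test function $\ln(1+r_k)$. This gives
$$I(x_k;Z_k\mid\mathcal C_k)\ge\mathbb E\ln(1+r_k)-\mathbb E\ln(1+\bar r_k),\qquad\bar r_k=\epsilon\kappa_k\,\mathbb E[\chi_k(x_k)|\mathcal C_k]\,\mathbb E[Z_k-\bar Z_k|\mathcal C_k].$$
The terms $\mathbb E\ln(1+r_k)$ cancel, and we are left with
$$\mathrm{KL}(\mathbb P_{\mathbf x,\Pi}\|\tilde{\mathbb P}_{\mathbf x,\Pi})\le\sum_k\mathbb E|\bar r_k|.$$

Let $\Delta_k$ be the total variation distance between the laws of $(x_k,Z_k)$ given $\mathcal C_k$ under $\mathbb P$ and under $\mathbb P_0$. The latter law is $\mathrm{Unif}[M]\otimes\mathrm{Ber}(\bar Z_k)$. The function $\phi_k$ has uniform mean zero and takes values in an interval of length $1$, and $|\chi_k-\phi_k|\le16\epsilon$. Therefore
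$$|\bar r_k|\le3H\epsilon(\Delta_k+16\epsilon)\Delta_k.$$

Pinsker's inequality and the chain rule, with $\Pi$ revealed first, give $2\sum_k\mathbb E\Delta_k^2\le\mathrm{KL}(\mathbb P\|\mathbb P_0)$. Every conditional probability in (5) is within a factor $1\pm10H\epsilon$ of its value under $\mathbb P_0$. Bounding each conditional KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le CH^2\epsilon^2K$. By Cauchy–Schwarz, $\sum_k\mathbb E\Delta_k\le CH\epsilon K$. Altogether, $\sum_k\mathbb E|\bar r_k|\le CH^3\epsilon^3K$. ∎

**Proof of Lemma 11.** Let $\tilde{\mathbb P}_\varnothing$ be the law $\tilde{\mathbb P}$ when $x$ has no special action, so that $u_k(x)=0$. Its step-$k$ kernel differs from that of $\tilde{\mathbb P}_a$ only if $a_k(x)=a$. In that case $o_k$ changes by $1/M$, and only two of the four draws are affected.

- The mean of $W_k$ changes by $H\epsilon/(2M)$. This costs at most $CH^2\epsilon^2/M^2\le C\epsilon^2/M$ in KL divergence, since $M\ge H^2$.
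- The number $\bar\zeta_k$ changes by at most $CH\epsilon/M\le C/M$, since $\bar Z_k\le4h$. So the probability of $x_k=x'$, which is at least $1/(2M)$, changes by at most $\frac{C\epsilon}M(\mathbf 1\{x'=x\}+1/M)$. This also costs at most $C\epsilon^2/M$.

Each step has exactly one $a$ with $a_k(x)=a$. Hence
$$\sum_a\mathrm{KL}(\tilde{\mathbb P}_\varnothing\|\tilde{\mathbb P}_a)\le C\epsilon^2K/M.$$
Since $\sum_a\tilde{\mathbb E}_\varnothing\hat\pi(a)=1$, Pinsker's and Jensen's inequalities finish the proof. ∎

**Proof of Proposition 4.** Use the instance of Section 7.1 with $N$ layers of one state each, modified as follows. The action $\theta_i$ never fails, every other action always fails, and passing layer $N$ leads to $\top$. Draw $\theta$ uniformly.

First suppose that the learners are shown only zero rewards. Given the coins and restart times, the observations of learner $i$ then depend only on $\theta_1,\dots,\theta_{i-1}$. Average over $\theta_N,\theta_{N-1},\dots,\theta_1$ in this order. This shows that $\mathbb E\prod_i\pi_t(\theta_i|i)=A^{-N}$, and that each episode reaches $\top$ with probability at most $A^{-N}$.

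The real process agrees with this one until $\top$ is reached. So in the real process, $\mathbb E\prod_i\pi_t(\theta_i|i)\le(T+1)A^{-N}\le1/2$.

Finally, $V^\pi(1)=V^*(1)\prod_i\pi(\theta_i|i)$ and $V^*(1)\ge\gamma^{2N}/(1-\gamma^2)\ge cH$. From any state $s$, the next restart gives $V^*(s)-V^\pi(s)\ge\frac37\big(V^*(1)-V^\pi(1)\big)$. Each round therefore has expected regret at least $cH$. ∎
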